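# Which Denoisers Can Sample a Posterior? A Worst-Case Dichotomy for Patchwise Corruptions and a Sharp Schedule Threshold for Unconditioned Brownian Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing a diffusion path and its schedule fixes the family of Gaussian corruptions that the denoiser learns to undo. We ask when such a family lets *some* algorithm sample the posterior of a linear inverse problem efficiently for *every* prior. We answer this completely when the corruptions and the measurement act identically on patches of a fixed size, and the family is a finite union of rectifiable curves and compact convex sets. The criterion is the existence of arbitrarily fine *ladders*: sequences of trained corruptions that lead from the measurement to the target resolution and are never less informative than the measurement. If ladders exist, then at fixed accuracy and resolution $O(d^2)$ denoiser calls suffice in dimension $d$, for every prior with fourth moment $O(d^2)$. Otherwise every algorithm needs $e^{\Omega(d)}$ calls on some Mixture-of-Gaussians prior, even if the denoisers are exact up to exponentially small noise.

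We also treat Brownian Bridge Diffusion Models whose denoiser sees only the bridge state. For masks, ideal low-pass filters and other orthogonal projections of proportional rank and nullity, the same polynomial–exponential transition occurs at an explicit threshold. Posterior sampling is tractable exactly when the bridge variance satisfies $\delta(m)\le\sigma_y^2(1-m^2)$ at every interpolation weight $m$, where $\sigma_y^2$ is the measurement-noise variance.

## 1 Introduction

A diffusion method for the inverse problem $y=Hx_0+\sigma_yz$ has two parts: a denoiser trained on a family of corruptions of $x_0$, and a sampler that calls it. Zero-shot methods train on white noise alone. Conditional methods also hand the measurement to the denoiser.

Brownian Bridge Diffusion Models (BBDM) train on interpolations between the clean signal and the measurement (Li et al., 2023). They come in two versions. In a *conditioned* bridge, the denoiser receives both the bridge state and $y$. In an *unconditioned* bridge, it receives only the state.

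Levi & Elad (2026) made the bridge schedule an object of design. For conditioned bridges and Mixture-of-Gaussians (MoG) priors, they derived a surrogate law for the sampler and used it to trade distortion against the Wasserstein distance to the posterior. In their formulas, a conditioned bridge adds a multiple of the identity to the posterior precision, just as a conditional diffusion does. This leaves two questions. What is gained by ending the path at the measurement? And can a poor schedule always be repaired by a better sampler?

Two special families of corruptions are understood. White-noise denoisers do not suffice for efficient posterior sampling in general, under complexity assumptions (Gupta et al., 2024; Bruna & Han, 2024). Denoisers trained on the measurement combined with white noise give the exact posterior score (Mammadov et al., 2026). An unconditioned bridge belongs to neither family.

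In this work we describe each corruption by its precision matrix and show that tractability is a reachability property of the trained set of matrices. A sampler can lower the precision by any amount, and it can raise it slightly with one denoiser call. It must stay above the precision of the measurement throughout. We prove that when these moves cannot reach the target, no other use of the denoisers is efficient for all priors.

Our contributions are as follows.

(i) For patchwise families made of finitely many rectifiable curves and compact convex sets, we characterize when the worst-case number of calls is polynomial. In all other cases it is exponential (Theorem 4.1).

(ii) For unconditioned bridges we give a sufficient condition for tractability that needs no patch structure. If $H$ is ill-posed and the condition fails in a constant fraction of directions, every sampler with subexponentially many calls has a constant per-pixel Wasserstein error on some MoG prior (Theorem 5.1).

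(iii) For orthogonal projections of proportional rank and nullity, and for a class of blurs, these conditions meet at the threshold $\delta(m)\le\sigma_y^2(1-m^2)$ (Corollary 5.2). For projections, one explicit schedule lets the ordinary BBDM update sample the posterior (Proposition 5.3).

The lower bounds use no complexity assumption and allow arbitrary adaptive queries, answered exactly up to noise of size $e^{-cd}$. They are asymptotic and worst-case, and the hard mixtures have exponentially many components.

Section 2 sets up the model, Sections 3–5 state the results, and Section 6 discusses earlier work. The proofs are in the appendices.

## 2 Background and Problem Setup

This section puts bridges and other diffusion paths in one notation and specifies what a sampler may do. Each occurrence of $z$ denotes a fresh standard Gaussian vector.

### 2.1 The measurement and the bridge

The signal $x_0\in\mathbb R^d$ has prior $p$, and $y=Hx_0+\sigma_yz$ with $H\in\mathbb R^{d\times d}$ and $\sigma_y>0$. We index the bridge by its interpolation weight:

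$$x(m)=(1-m)x_0+my+\sqrt{\delta(m)}\,z,\qquad m\in[0,1].$$

A *schedule* is a continuous function $\delta\ge0$ of bounded variation with $\delta(0)=\delta(1)=0$, such that $\delta(m)/(1-m)^2$ is nondecreasing. The last requirement says that the forward transition variances are nonnegative (Levi & Elad, 2026, Appendix E.5).

### 2.2 Levels of corruption

For $\Gamma\succeq0$, an *observation at level* $\Gamma$ is $\theta=\Gamma x_0+\Gamma^{1/2}z$. Its MMSE denoiser is

$$D(\Gamma,\theta)=\frac{\int x\,e^{\theta^\top x-x^\top\Gamma x/2}\,p(dx)}{\int e^{\theta^\top x-x^\top\Gamma x/2}\,p(dx)}.$$

A corruption $Ax_0+\sqrt v\,z$ and an observation at level $A^\top A/v$ can be simulated from each other. In particular, the measurement corresponds to

$$\Gamma_y=H^\top H/\sigma_y^2,\qquad\theta_y=H^\top y/\sigma_y^2.$$

Adding observations with independent noises adds their levels. Levels can also be lowered. If $\theta$ has level $\Delta$ and $0\preceq\Delta'\preceq\Delta$, then

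$$\Delta'\Delta^{\dagger}\theta+(\Delta'-\Delta'\Delta^\dagger\Delta')^{1/2}z\tag{1}$$

has level $\Delta'$, where $\dagger$ denotes the pseudoinverse.

A conditioned bridge provides the levels $\Gamma_y+\rho I$ with $\rho=(1-m)^2/\delta(m)$. An unconditioned bridge provides, for $m\in(0,1]$, the levels

$$\Gamma(m)=\frac{H_m^\top H_m}{v(m)},\qquad H_m=(1-m)I+mH,\qquad v(m)=m^2\sigma_y^2+\delta(m).\tag{2}$$

Note that $\Gamma(1)=\Gamma_y$.

### 2.3 Samplers and their errors

A *sampler* knows $H$, $\sigma_y$ and the set $\mathcal G$ of trained levels. It receives $y$, makes adaptive calls $(\Gamma,\theta)$ with $\Gamma\in\mathcal G$, and outputs $\hat x$. It has no other access to the prior. Its computation between calls is unrestricted.

For upper bounds, the denoiser need only be *$\varepsilon_D$-accurate*: at each trained level, its mean squared deviation from $D$ on a true observation is at most $\varepsilon_D^2$.

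For lower bounds, the denoiser is *exact to precision $s$*: it returns $D(\Gamma,\theta)+sz$ for every $\theta\in\mathbb R^d$, however atypical. Such a denoiser is $s\sqrt d$-accurate.

We use two errors:

$$\mathrm{Err}_\tau=\mathrm{TV}\big((y,\hat x),\,(y,x_0+\tau z)\big),\qquad \mathcal W=\mathbb E_y\,W_2^2\big(\mathrm{Law}(\hat x\mid y),\,p(x_0\mid y)\big).$$

The *resolution* $\tau>0$ plays the role of early stopping.

## 3 The Ladder Sampler

If $\Gamma\succeq\Gamma_y$, then $D(\Gamma,\theta_y+\cdot)$ is the denoiser of the posterior $p(x_0\mid y)$ at level $\Gamma-\Gamma_y$. This suggests moving only through levels that dominate the measurement.

**Definition 3.1.** Fix $\tau,\eta>0$. An *$\eta$-ladder* is a finite sequence $\Gamma_0=\Gamma_y$, $\Gamma_1,\dots,\Gamma_J\in\mathcal G$ with

$$\Gamma_y\preceq\Gamma_j\prec\Gamma_{j-1}+\eta I\quad(1\le j\le J),\qquad\Gamma_J\succeq\Gamma_y+\tau^{-2}I.$$

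A ladder need not be monotone, and its matrices need not commute.

Put $\Delta_j=\Gamma_j-\Gamma_y$, and let $\hat D$ be the available denoiser. The *ladder sampler* starts from $\xi_0=0$. At step $j=0,\dots,J-1$ it forms

$$\xi_j^+=\xi_j+\eta\,\hat D(\Gamma_j,\theta_y+\xi_j)+\sqrt\eta\,z.\tag{3}$$

It treats $\xi_j^+$ as an observation at level $\Delta_j+\eta I$ and lowers it to level $\Delta_{j+1}$ by (1), which gives $\xi_{j+1}$. Finally it lowers $\xi_J$ to level $\tau^{-2}I$ and multiplies by $\tau^2$.

**Proposition 3.2.** Suppose that $\Gamma_y\in\mathcal G$, that $\mathbb E\|x_0\|^4\le B^4$, and that the denoiser is $\varepsilon_D$-accurate. The ladder sampler makes $J$ calls and satisfies

$$\mathrm{Err}_\tau^2\le J\left(\frac{\eta\,\varepsilon_D^2}{4}+\frac{\eta^2B^4}{8}\right).$$

Thus ladders of length $O(1/\eta)$ give a polynomial sampler that does not depend on the prior. The next section shows that nothing else does.

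## 4 The Dichotomy

Fix a patch size $k$ and write $\mathbb R^d=(\mathbb R^k)^n$ in some orthonormal basis. We identify a $k\times k$ matrix with the operator that applies it to each of the $n$ patches. This setting includes colorization, block averaging, and any mask or ideal filter that keeps a fixed rational fraction of the coordinates. The prior may couple the patches arbitrarily.

**Theorem 4.1.** Fix a compact set $\mathcal G$ of positive semidefinite $k\times k$ matrices, a $k\times k$ measurement level $\Gamma_y$, and $\tau>0$. There are constants $c,C>0$, depending only on these, with the following properties.

(a) Suppose that an $\eta$-ladder exists for every $\eta>0$, and that $\mathcal G$ is a finite union of rectifiable curves and compact convex sets. Then for all $n$, $\epsilon\in(0,1)$ and $B\ge1$, a sampler with at most $CB^4/\epsilon^2$ calls to an $\varepsilon_D$-accurate denoiser achieves

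$$\mathrm{Err}_\tau\le\epsilon+C\varepsilon_D$$

for every prior with $\mathbb E\|x_0\|^4\le B^4$.

(b) Suppose that for some $\eta>0$ there is no $\eta$-ladder. Let $n$ be large, and consider any sampler with at most $e^{cd}$ calls to a denoiser that is exact to precision $e^{-cd}$. Then

$$\mathrm{Err}_\tau\ge1-e^{-cd}$$

for some finite MoG prior whose component covariances lie between $I$ and $2I$ and whose means have norm at most $C\sqrt d$.

The priors in (b) have $B=O(\sqrt d)$. On this class the cost is therefore either $O(d^2)$ or $e^{\Omega(d)}$, and a question about $k\times k$ matrices decides which.

By compactness, arbitrarily fine ladders can exist only if $\Gamma_y\in\mathcal G$. This gives the following examples, in which the parameters range over a sufficiently long interval $[0,\rho_{\max}]$.

| Training corruptions | Levels | Tractable exactly when |
|---|---|---|
| White noise | $\rho I$ | $\Gamma_y$ is a multiple of $I$ |
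| One noise level per patch coordinate | $\mathrm{diag}(\rho_1,\dots,\rho_k)$ | $\Gamma_y$ is diagonal |
| Conditioned on a measurement of level $\Gamma'$ | $\Gamma'+\rho I$ | $\Gamma_y-\Gamma'$ is a nonnegative multiple of $I$ |

In general, $\Gamma_y\in\mathcal G$ is not enough. A trained path may run continuously from $\Gamma_y$ to the target, and yet a short excursion outside $\{\Gamma\succeq\Gamma_y\}$ can remove all fine ladders.

The proof of (b) has three ingredients.

1. A secret-sharing construction hides a bit in a block of patches. The bit is nearly invisible at every level that a ladder can reach. It is nearly certain at the target and at every other trained level above $\Gamma_y$.
2. A random code ties the bits of many blocks together. A call can lead to a new codeword only if the information it carries is close to the rate of the code.
3. Each codeword also fixes a small random set of blocks, which we call *audited*. The audits ensure that codewords found by atypical calls, or at levels that do not dominate $\Gamma_y$, are not plausible given $y$.

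Appendices B and C give the details.

## 5 A Sharp Threshold for Bridge Schedules

The levels of a conditioned bridge lie on the ray $\Gamma_y+\rho I$, whatever the schedule. For an unconditioned bridge, the schedule changes the curve (2) itself. We now treat this curve without assuming any patch structure.

Consider a sequence of operators $H=H_d$ with $\|H\|\le1$. Call it *ill-posed* if, for every $\epsilon>0$, the fraction of singular values in $[0,\epsilon]$ stays bounded away from zero as $d\to\infty$.

**Theorem 5.1.** Fix $\sigma_y$ and a schedule $\delta$, and let $\mathcal G=\{\Gamma(m):0<m\le1\}$.

(a) Suppose that $\Gamma(m)\succeq\Gamma_y$ for all $m$. For all $\epsilon,K>0$ there is $C=C(\epsilon,K,\delta,\sigma_y)$ such that a sampler with at most $Cd^2$ calls to a $(1/C)$-accurate denoiser achieves $\mathcal W\le\epsilon d$ for every prior with $\mathbb E\|x_0\|^4\le Kd^2$.

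(b) Suppose that $H$ is ill-posed. Suppose also that, for some fixed $m_*\in(0,1)$ and $\beta>0$ and all large $d$, the matrix $\Gamma_y-\Gamma(m_*)$ has at least $\beta d$ eigenvalues that are at least $\beta$. Then there are $c,K>0$ such that, for large $d$, every sampler with at most $e^{cd}$ calls to a denoiser exact to precision $e^{-cd}$ has

$$\mathcal W\ge cd$$

for some finite MoG prior with $\mathbb E\|x_0\|^4\le Kd^2$.

The sampler in (b) may use $y$ and $H$ in any way. The bound therefore covers data-consistency steps, guidance and particle methods. For common degradations the two cases are exhaustive.

**Corollary 5.2.** Let $H$ be symmetric with $0\preceq H\preceq I$. Assume that, for every $\epsilon>0$, the fractions of eigenvalues in $[0,\epsilon]$ and in $[1-\epsilon,1]$ stay bounded away from zero. If

$$\boxed{\ \delta(m)\le\sigma_y^2\,(1-m^2)\quad\text{for all }m\in[0,1],\ }\tag{4}$$

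then Theorem 5.1(a) applies. Otherwise Theorem 5.1(b) applies.

Condition (4) says that $v(m)\le\sigma_y^2$: the bridge is never noisier than the measurement. The corollary covers masks, ideal low-pass filters and block averaging with a fixed retained fraction in $(0,1)$. It also covers circular blurs whose continuous frequency response has range $[0,1]$.

This answers both questions of the introduction. Below the threshold, an unconditioned bridge solves problems, such as inpainting, for which a bounded range of white-noise levels requires exponentially many calls. Above the threshold, no efficient sampler can repair the schedule for all priors.

**The parametric family.** Levi & Elad (2026) use $\delta=c\,[4m(1-m)]^\gamma$ with $0<\gamma\le2$. Their other two parameters only reindex $m$. Condition (4) becomes

$$c\le\sigma_y^2\inf_{0<m<1}\frac{1-m^2}{[4m(1-m)]^\gamma}.$$

The infimum is $0$ for $\gamma<1$, equals $1/2$ for $\gamma=1$, and never exceeds $3/4$. Their search range $c\in[0.2,2]$ therefore lies entirely on the hard side when $\sigma_y\le0.5$. For these schedules, passing $y$ to the denoiser, as they do, is necessary for a worst-case guarantee.

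For projections, one schedule below the threshold needs no new update rule.

**Proposition 5.3.** Let $H$ be an orthogonal projection, let $\delta(m)=\sigma_y^2m(1-m)$, and let $\mathbb E\|x_0\|^4\le B^4$. Take a grid $1=m_S>\dots>m_1>0$. Start at $x_S=Hy+\sigma_y(I-H)z$ and run the BBDM update

$$x_{s-1}=(1-r_s)\,\hat x_0(x_s)+r_sx_s+\sigma_y\sqrt{m_{s-1}(1-r_s)}\,z,\qquad r_s=\frac{m_{s-1}}{m_s},\tag{5}$$

for $s=S,\dots,2$, with an $\varepsilon_D$-accurate unconditioned denoiser. Put $\eta_s=\sigma_y^{-2}(1/m_{s-1}-1/m_s)$. There is a vector $x'$, defined jointly with $(x_0,y)$, such that

$$\mathbb E\|x'-x_0\|^2\le m_1^2B^2+m_1\sigma_y^2d,\qquad \mathrm{TV}\big((y,x_1),(y,x')\big)^2\le\sum_{s=2}^S\Big(\frac{\eta_s\varepsilon_D^2}4+\frac{\eta_s^2B^4}8\Big).$$

In the parametric family this schedule is $(c,\gamma)=(\sigma_y^2/4,\,1)$. It depends on neither the prior nor the projection.

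## 6 Related work

Three bodies of work bear directly on these results.

**Bridges and their schedules.** BBDM (Li et al., 2023), I$^2$SB (Liu et al., 2023) and InDI (Delbracio & Milanfar, 2023) learn paths from degraded to clean images. Chung et al. (2023) add data-consistency steps to such samplers. De Bortoli et al. (2023) show that bridge matching generally changes the coupling of its endpoints, and that conditioning on the starting point restores it. Proposition 5.3 identifies a case where that conditioning can be dropped. Levi & Elad (2026) supply the measurement model and the schedule family used here. These papers study particular samplers, whereas our lower bounds apply to all samplers.

**Posterior sampling from denoisers.** The step (3) is a stochastic-localization step (Eldan, 2013; Montanari, 2023). The identity between posterior denoisers and anisotropic prior denoisers is the basis of Mammadov et al. (2026), and Zilberstein et al. (2026) train one model over many noise covariances. Our upper bounds combine these known ideas with the lowering step (1). The main new content is the converse.

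**Lower bounds.** Gupta et al. (2024) prove that posterior sampling from approximate white-noise scores is intractable if one-way functions exist. Their construction already uses bits that become invisible above a noise level. Bruna & Han (2024) give evidence of hardness through Ising models. Xun & Price (2026) prove a polynomial query lower bound for unconditional sampling. We borrow their use of a random codebook that is informative only in a narrow window of likelihood ratios.

Other borrowed tools are soft covering (Wyner, 1975), secret sharing along monotone formulas (Benaloh & Leichter, 1988), and the XOR identity for total variation (Sahai & Vadhan, 2003). We are not aware of an earlier characterization for general families of corruptions, or of the threshold (4).

## 7 Conclusion

For the patchwise families of Theorem 4.1, efficient posterior sampling under all priors is equivalent to the existence of fine ladders. For unconditioned bridges and common degradations, the corresponding criterion is one inequality between the bridge noise and the measurement noise. The schedule thus determines whether the trained model can solve its own inverse problem efficiently in the worst case.

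We have not optimized the exponent in $O(d^2)$, and the lower bounds make no claim about natural images or about denoisers of infinite precision. A natural next step is to find assumptions on the prior under which a sampler can cross a gap of a given size in a ladder.

## Appendix A. Upper bounds

This appendix bounds the cost of one plug-in step and then proves all the positive results.

### A.1 One plug-in step

Let $X$ have a finite fourth moment. Put $Y_t=\sqrt tX+z$ and $\mathrm{mmse}(t)=\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(X\mid Y_t)$. We use two standard identities (Guo et al., 2005; Payaró & Palomar, 2009):

$$\frac{d}{dt}I(X;Y_t)=\frac12\mathrm{mmse}(t),\qquad\frac d{dt}\mathrm{mmse}(t)=-\mathbb E\|\mathrm{Cov}(X\mid Y_t)\|_F^2.$$

Since $\|\mathrm{Cov}(X\mid Y_t)\|_F\le\mathbb E[\|X\|^2\mid Y_t]$, the derivative of $\mathrm{mmse}$ is at least $-\mathbb E\|X\|^4$. Hence, for every vector $a$,

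$$\begin{aligned}\mathrm{KL}\big(Y_\eta\,\|\,\mathcal N(\sqrt\eta\,a,I)\big)&=\frac\eta2\mathbb E\|X-a\|^2-I(X;Y_\eta)\\&\le\frac\eta2\|\mathbb EX-a\|^2+\frac{\eta^2}4\mathbb E\|X\|^4.\end{aligned}\tag{6}$$

### A.2 Proof of Proposition 3.2

Define an ideal Markov chain by replacing the denoiser output in (3) with a fresh draw from the posterior of $x_0$, given the observation $\theta_y+\xi_j$ at level $\Gamma_j$.

By induction, $(y,\xi_j)$ in this chain is distributed as the measurement together with an observation of $x_0$ at level $\Delta_j$ with independent noise. Indeed, $\theta_y+\xi_j$ is then sufficient for $x_0$, so redrawing $x_0$ preserves the joint law. The step (3) raises the level by $\eta I$, and (1) lowers it to $\Delta_{j+1}$. The ideal chain therefore outputs the law of $(y,x_0+\tau z)$.

The two chains differ only in (3). Apply (6) conditionally on $(y,\xi_j)$ and average, using convexity of KL if the denoiser is randomized. Each step costs at most $\eta\varepsilon_D^2/2+\eta^2B^4/4$. The chain rule and Pinsker's inequality finish the proof. ∎

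### A.3 Proof of Theorem 4.1(a)

The level $\Gamma_1$ of an $\eta$-ladder is within $\eta$ of $\Gamma_y$ in operator norm. Since $\mathcal G$ is closed, $\Gamma_y\in\mathcal G$.

Take a shortest $\eta$-ladder. Two of its levels whose indices differ by at least two are at distance at least $\eta$, since otherwise the levels between them could be deleted. A curve of length $a$ thus contains at most $2(a/\eta+1)$ of them.

For a convex piece of diameter $a$, the first and last visits are at most $a/\eta+1$ steps apart. This is because the segment joining them stays in that piece and above $\Gamma_y$.

Hence $J\le\Lambda/\eta$ for all $\eta\le1$, with a constant $\Lambda\ge1$. Apply Proposition 3.2 with $\eta=\epsilon^2/(\Lambda B^4)$. This gives $J\le\Lambda^2B^4/\epsilon^2$ and $\mathrm{Err}_\tau\le\epsilon+\sqrt\Lambda\,\varepsilon_D$. ∎

### A.4 Proof of Theorem 5.1(a)

For $m<1/2$ we have

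$$\Gamma(m)\succeq\frac{(1-2m)^2}{v(m)}I,\tag{7}$$

and $v(m)\to0$ as $m\to0$. So there is $m_0>0$, independent of $H$, with $\Gamma(m_0)\succeq\Gamma_y+\tau^{-2}I$.

On $[m_0,1]$ the curve (2) is continuous, and its length is bounded in terms of $\delta$, $\sigma_y$ and $\tau$. Subdividing it gives $\eta$-ladders of length $O(1/\eta)$. Put $B^4=Kd^2$. For any fixed $\epsilon'>0$, Proposition 3.2 gives $\mathrm{Err}_\tau\le\epsilon'$ with $O(d^2)$ calls, provided $\varepsilon_D$ is a small constant.

Project the output onto the ball of radius $R$. Projection is a contraction, and it moves $x_0$ by at most $\|x_0\|^2/R$. The triangle inequality gives

$$\sqrt{\mathcal W}\le2R\sqrt{\epsilon'}+\tau\sqrt d+B^2/R.$$

Take $R=B(\epsilon')^{-1/4}$, and choose $\tau$ and $\epsilon'$ small. ∎

### A.5 Proof of Proposition 5.3

Let $Z_m$ be a Brownian motion independent of $x_0$, and set

$$x'(m)=H_mx_0+\sigma_yZ_m,\qquad y=Hx_0+\sigma_yHZ_1+\sigma_y(I-H)z.$$

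The pair $(x_0,y)$ follows the measurement model. Since $v(m)=\sigma_y^2m$, the pair $(x_0,x'(m))$ has the same law as $(x_0,x(m))$. Given $y$, the vector $x'(1)$ has the law of the initialization.

Because $HH_m=H$, we have $Hy=Hx'(m)+\sigma_yH(Z_1-Z_m)$. Given $x'(m)$, the measurement is therefore independent of $x_0$ and the path on $[0,m]$.

By the Brownian bridge formula, the law of $x'(m_{s-1})$ given $x_0$ and $x'(m_s)$ is (5) with $x_0$ in place of $\hat x_0$. So the chain that uses a fresh draw from $p(x_0\mid x_s)$ in (5) has the marginals $(y,x'(m_s))$.

Each step observes that draw at signal-to-noise ratio $(1-r_s)/(\sigma_y^2m_{s-1})=\eta_s$. Apply (6) as in A.2 and take $x'=x'(m_1)$. The moment bound follows from $x'-x_0=-m_1(I-H)x_0+\sigma_yZ_{m_1}$. ∎

## Appendix B. Hiding codewords from exact denoisers

This appendix proves the lemma behind both lower bounds. We call a quantity *negligible* if it is at most $e^{-cd}$ for large $d$, with $c>0$ independent of $d$, of $y$ and of the call.

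### B.1 Codebook priors

Let $P$ be the law of a label $U$ and a vector $X\in\mathbb R^d$. The law of $X$, and its law given any label, will be finite mixtures of possibly degenerate Gaussians. Fix $\varsigma>0$ and $\tau\ge0$. We extend $P$ to

$$x_0=X+\varsigma z,\qquad y=Hx_0+\sigma_yz,\qquad x^\tau=x_0+\tau z.$$

For a call $q=(\Gamma,\theta)$, put

$$M=(I+\varsigma^2\Gamma)^{-1},\qquad\tilde\Gamma=M\Gamma,\qquad\tilde\theta=M\theta.$$

Integrating out $x_0$ shows that the call reweights $X$ by $\exp(\tilde\theta^\top X-X^\top\tilde\Gamma X/2)$. For any law of $X$, the denoiser equals $M(\bar X+\varsigma^2\theta)$, where $\bar X$ is the reweighted mean. This expression is $1$-Lipschitz in $\bar X$.

Let $P_q$ be the reweighted version of $P$, with expectation $\mathbb E_q$. Define

$$L_q(u)=\frac{P_q(U\in du)}{P(U\in du)},\qquad e_q(u)=\mathbb E_q[X\mid U=u]-\mathbb E_qX.$$

For $q_y=(\Gamma_y,\theta_y)$, the law $P_{q_y}$ is that of $(U,X)$ given $y$.

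A *codebook prior* is specified by labels $U_1,\dots,U_N$ and a weight $w$. With probability $w$ it draws the label from $P$, and otherwise it picks a uniformly random $U_i$. It then draws $x_0$ from $P$ given that label.

**Lemma B.1.** Fix $c_0,C_0>0$, and put $\zeta=e^{-c_0d}$. Suppose that $N$, a radius $\varrho\ge0$, and sets of labels $\mathcal A_y\subseteq\mathcal U$ and $\mathcal B_{y,x}$ satisfy the following.

- **(H1)** $N\,P(U\notin\mathcal U)\le\zeta$. For every allowed call, $\mathbb E_q\|e_q(U)\|^2\le C_0d$, and $L_q\le\exp(C_0d-\|e_q\|^2/4)$ on $\mathcal U$.
- **(H2)** $P(L_{q_y}(U)>\zeta N)\le\zeta$.
- **(H3)** For every fixed $y$ and every allowed call, $P_q(U\in\mathcal A_y,\ \zeta N<L_q(U)<N/\zeta)\le\zeta$.
- **(H4)** For all fixed $y$ and $x$, $N\,P(U\in\mathcal B_{y,x})\le\zeta$.
- **(H5)** With $P$-probability at least $1-\zeta$, we have $U\in\mathcal A_y\cap\mathcal B_{y,x}$ for all $x$ with $\|x-x^\tau\|\le\varrho$.

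Then there is $c>0$ such that the following holds for large $d$. For every sampler with at most $e^{cd}$ calls at precision $e^{-cd}$, there is a codebook prior with all $U_i\in\mathcal U$ under which

$$\Pr(\|\hat x-x^\tau\|\le\varrho)\le e^{-cd}$$

for every coupling of $\hat x$ and $x^\tau$ given $y$.

### B.2 Proof of Lemma B.1

Set $w=s=\zeta^{1/10}$, and allow $Q\le\zeta^{-1/10}$ calls at precision $s$. Noisier answers can be simulated from these. Draw $U_1,\dots,U_N$ independently from $P$, and let

$$\mathcal E_y=\{x:\ U_i\in\mathcal A_y\cap\mathcal B_{y,x}\text{ for some }i\}.$$

**Step 1: the answer is a stable function of an average.** By (H1), there is $R=O(\sqrt d)$ such that $1+\mathbb E_q\|e_q\|^2\le R^2$, and $L_q\|e_q\|\le R(1+L_q)$ on $\mathcal U$. For the second bound, note that $\|e_q\|>R$ forces $L_q\|e_q\|\le1$.

Put $h_q=L_q\cdot(1,e_q)\in\mathbb R\times\mathbb R^d$. Under the codebook prior, the reweighted mean of $X$ is

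$$\mathbb E_qX+\Psi\Big(\frac1N\sum_ih_q(U_i)\Big),\qquad\Psi(a,b)=\frac{(1-w)\,b}{w+(1-w)\,a}.\tag{8}$$

The convex set $\{a\ge0,\ \|b\|\le R(1+a)\}$ contains $0$ and $h_q(\mathcal U)$. For $w\le1/2$ the denominator in (8) is at least $w(1+a)$. Differentiating shows that $\Psi$ is $(2R/w^2)$-Lipschitz on this set.

**Step 2: the measurement reveals little about the codebook.** Compare the true law of $(U_1,\dots,U_N,y)$ with the law in which $y$ is drawn from $P$ independently of the codebook. The density of the first with respect to the second is

$$w+\frac{1-w}N\sum_iL_{q_y}(U_i).$$

Split the average $N^{-1}\sum_iL_{q_y}(U_i)$ according to whether $L_{q_y}\le\zeta N$. Given $y$, the small part has variance at most $\zeta$. By (H2), the large part has mean at most $\zeta$. The two laws are therefore within $2\sqrt\zeta$ in total variation. Steps 3 and 4 use the independent law.

**Step 3: a reference answer.** Let $\mathcal I=\{i:U_i\in\mathcal A_y\}$, and call these labels *hidden*. Let $\mathcal F$ be generated by $y$, $\mathcal I$ and all the other labels. Given $\mathcal F$, the hidden labels are independent with law $P(\cdot\mid\mathcal A_y)$.

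Put $\kappa=|\mathcal I|/(NP(\mathcal A_y))$, with $0/0=0$, so that $\mathbb E\kappa\le1$. The event that all labels lie in $\mathcal U$ belongs to $\mathcal F$ and has probability at least $1-\zeta$. We work on this event.

Define the reference answer by replacing each hidden term $h_q(U_i)$ in (8) with

$$\mathbb E\big[h_q(U)\,\mathbf 1\{L_q(U)\le\zeta N\}\ \big|\ U\in\mathcal A_y\big].$$

This answer depends only on $q$ and $\mathcal F$. Fix $q$, condition on $\mathcal F$, and split the hidden terms into three ranges.

- A term with $L_q\ge N/\zeta$ exists with probability at most $\kappa NP(L_q\ge N/\zeta)\le\kappa\zeta$.
- The terms with $\zeta N<L_q<N/\zeta$ contribute expected norm at most $\kappa R\sqrt\zeta$ to the average, by (H3) and Cauchy–Schwarz.
- The terms with $L_q\le\zeta N$ have exactly the reference mean. Their contribution has total variance at most $\frac\kappa N\mathbb E[\|h_q\|^2\mathbf 1\{L_q\le\zeta N\}]\le\kappa\zeta R^2$.

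Two Gaussians with covariance $s^2I$ and means $a,a'$ are within $\|a-a'\|/(2s)$ in total variation. By Step 1, the expected total variation between the noisy true and reference answers is at most

$$\kappa\zeta+\frac{R^2\sqrt\zeta}{w^2s}\,(\kappa+\sqrt\kappa).\tag{9}$$

**Step 4: adaptivity.** Run the sampler with noisy reference answers. Given $\mathcal F$, its calls and its output are independent of the hidden labels. Hence (9) applies to each call of this run. By (H4), its output lies in $\mathcal E_y$ with conditional probability at most $\kappa\zeta$.

Couple the true run to the reference run maximally, one call at a time. The probability that they ever separate is at most $Q$ times the expectation of (9). Together with Step 2, this gives

$$\Pr(\hat x\in\mathcal E_y)\le2\sqrt\zeta+2\zeta+\frac{3QR^2\sqrt\zeta}{w^2s}\le7R^2\zeta^{1/10}$$

under the true law.

**Step 5: fixing the codebook.** With probability $1-w$, the signal is generated from one of the $U_i$. Averaged over codebooks, that label, $y$ and $x^\tau$ have law $P$. By (H5), the closed ball of radius $\varrho$ around $x^\tau$ lies in $\mathcal E_y$, except with probability $w+\zeta$.

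For each codebook, add this exceptional probability, the probability that $\hat x\in\mathcal E_y$, and the indicator that some $U_i\notin\mathcal U$. The sum has negligible mean, so it is negligible for some codebook. For that codebook the indicator vanishes. Moreover, $\|\hat x-x^\tau\|\le\varrho$ forces one of the other two events. ∎

### B.3 Detecting insufficient precision

An inequality between matrices *on a subspace* refers to their quadratic forms on that subspace.

**Lemma B.2.** Let $W_y\succ0$, and let $F$ be a subspace of dimension $f$. There is a matrix $T$ with $f$ rows such that $TW_y^{-1}T^\top=I$, and such that $TW^{-1}T^\top\succeq(1+\omega)I$ whenever $W\succ0$, $\omega>0$ and $W_y\succeq(1+\omega)W$ on $F$.

**Proof.** Let the columns of $Y$ be a basis of $F$ with $Y^\top W_yY=I$, and put $T=Y^\top W_y$. The matrix $W^{1/2}Y(Y^\top WY)^{-1}Y^\top W^{1/2}$ is an orthogonal projection, so $W^{-1}\succeq Y(Y^\top WY)^{-1}Y^\top$. Hence

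$$TW^{-1}T^\top\succeq(Y^\top WY)^{-1}\succeq(1+\omega)I.\qquad∎$$

We combine this with Anderson's inequality (1955) in the following form. A Gaussian with any mean and with covariance at least $(1+\omega)I$ gives a centered ball no more mass than $\mathcal N(0,(1+\omega)I)$ does.

## Appendix C. Proof of Theorem 4.1(b)

This appendix builds the law $P$ and checks the hypotheses of Lemma B.1 with $\varsigma=1$ and $\varrho=0$. For a level $\Gamma$, write

$$W_\Gamma=I+\tilde\Gamma=2I-(I+\Gamma)^{-1},\qquad\Gamma^\circ=\Gamma(I+2\Gamma)^{-1}=\tfrac12\big(I-(I+2\Gamma)^{-1}\big).$$

Both maps are continuous, and both preserve and reflect the order $\preceq$.

### C.1 Reachable and unreachable levels

Fix $\eta$ for which no ladder exists. Put

$$\mathcal K=\{\Gamma\in\mathcal G:\Gamma\succeq\Gamma_y\}\cup\{\Gamma_y\},\qquad\Gamma_\star=\Gamma_y+\tau^{-2}I.$$

Let $\mathcal K_-$ consist of the last terms of all sequences that satisfy Definition 3.1 apart from its final condition. It includes $\Gamma_y$. Let $\mathcal K_+=(\mathcal K\setminus\mathcal K_-)\cup\{\Gamma_\star\}$.

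A point of $\mathcal K$ at distance less than $\eta$ from $\mathcal K_-$ belongs to $\mathcal K_-$. Hence both $\mathcal K_-$ and $\mathcal K_+$ are compact. By construction,

$$\Gamma'\not\preceq\Gamma\qquad\text{for all }\Gamma\in\mathcal K_-,\ \Gamma'\in\mathcal K_+.\tag{10}$$

### C.2 A bit that separates them

Fix $\epsilon_0=10^{-3}$. For a uniform sign $b$ and a random block of patches $S$, consider an observation of $S+\sqrt2\,z$ at level $\Gamma$. Let $\mathrm{adv}(\Gamma)$ be the total variation distance between its laws given $b=1$ and given $b=-1$.

**Lemma C.1.** There are $n_0$ and a finitely supported pair $(b,S)$, with $b$ uniform and $S\in(\mathbb R^k)^{n_0}$, such that $\mathrm{adv}\le\epsilon_0$ on $\mathcal K_-$ and $\mathrm{adv}\ge1-\epsilon_0$ on $\mathcal K_+$.

**Proof.** Multiplying the observation by $(I+2\Gamma)^{-1}$ turns it into an observation of $S$ at level $\Gamma^\circ$. We combine encodings of a sign in two ways, always on disjoint patches.

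*Splitting.* Choose uniform signs whose product is $b$, and encode each one independently. If the $i$-th of $j$ encodings has observation laws $\nu_i^\pm$, the two joint laws differ by $2^{1-j}\bigotimes_i(\nu_i^+-\nu_i^-)$. The advantages therefore multiply.

*Repeating.* Encode $b$ several times independently. The resulting advantage lies between the maximum and the sum of the individual advantages.

Now fix $a\in\mathbb R^k$ and $0<u_1<u_2$. Split a sign into $j$ signs, and encode each as a patch $\pm\lambda a$. The advantage is

$$\big(1-2\Phi(-\lambda\sqrt u)\big)^j,\qquad u=a^\top\Gamma^\circ a,$$

where $\Phi$ is the standard normal distribution function. Take $j=\lceil(\Phi(-\lambda\sqrt{u_1})\,\Phi(-\lambda\sqrt{u_2}))^{-1/2}\rceil$ and let $\lambda\to\infty$. The advantage tends to $0$ uniformly for $u\le u_1$, and to $1$ uniformly for $u\ge u_2$. Call this encoding a *gate*. It is *off* where $u<u_1$ and *on* where $u>u_2$, and both sets of levels are open.

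Fix $\Gamma'\in\mathcal K_+$. By (10), for each $\Gamma\in\mathcal K_-$ some gate is off at $\Gamma$ and on at $\Gamma'$. By compactness, finitely many of these gates have off-sets that cover $\mathcal K_-$. All of them are on in a neighborhood of $\Gamma'$. Split $b$ among these gates.

Finitely many such neighborhoods cover $\mathcal K_+$. Repeat $b$ over the corresponding split encodings. The number of gates is now fixed, so a large $\lambda$ gives the claim. ∎

### C.3 Auditing a call

Let $X=S+g$, where $g\sim\mathcal N(0,I_{d_0})$ is independent of $(b,S)$ and $d_0=kn_0$. Write $\mathbb E_{\Gamma,\theta}$ for expectation in one block reweighted by the call $(\Gamma,\theta)$, with $\theta\in\mathbb R^{d_0}$ arbitrary. Under this law,

$$X\mid b,S\ \sim\ \mathcal N\big(W_\Gamma^{-1}(\tilde\theta+S),\,W_\Gamma^{-1}\big).\tag{11}$$

Put

$$t(\Gamma,\theta)=|\mathbb E_{\Gamma,\theta}\,b|,\qquad\psi_+=t,\qquad\psi_-=1-t.$$

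These functions are jointly continuous. For a true observation $\theta$ of $X+z$, the mean of $t$ is $\mathrm{adv}(\Gamma)$. So $\psi_\pm$ has mean at least $1-\epsilon_0$ when $\Gamma\in\mathcal K_\pm$.

A sampler need not submit true observations. The next lemma certifies the value of $\psi_\pm$ through a statistic of $X$ alone.

**Lemma C.2.** For each $\Gamma\in\mathcal K_\pm$ there are an open neighborhood $O$ of $\Gamma$ and a continuous, compactly supported function $\phi$ such that $\mathbb E\phi(X)\ge1-3\epsilon_0$ and

$$\mathbb E_{\Gamma',\theta}\,\phi(X)\le\psi_\pm(\Gamma',\theta)+2\epsilon_0\qquad\text{for all }\Gamma'\in O,\ \theta\in\mathbb R^{d_0}.$$

**Proof.** Let $\phi$ be continuous with compact support. By (11), $\mathbb E_{\Gamma',\theta}\phi(X)$ is jointly continuous. It tends to zero as $\|\theta\|\to\infty$, uniformly over bounded sets of $\Gamma'$.

We claim that the functions $\theta\mapsto\mathbb E_{\Gamma,\theta}\phi(X)$ are dense in $C_0(\mathbb R^{d_0})$, the space of continuous functions vanishing at infinity. Otherwise, by the Hahn–Banach and Riesz theorems, a nonzero finite signed measure $\nu$ annihilates all of them.

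The reweighted density of $X$ has the form $\pi(x)e^{\tilde\theta^\top x}/Z(\theta)$, where $\pi$ is bounded below by a multiple of a Gaussian density. Hence $Z(\theta)\ge ce^{c\|\theta\|^2}$ for some $c>0$. Fubini's theorem gives

$$\int e^{\tilde\theta^\top x}\,\frac{\nu(d\theta)}{Z(\theta)}=0\qquad\text{for almost every }x.$$

The left side extends to an entire function of $x\in\mathbb C^{d_0}$, so it vanishes identically. The map $\theta\mapsto\tilde\theta$ is invertible, so uniqueness of Fourier transforms gives $\nu=0$. This proves the claim.

Choose a continuous, compactly supported $\psi_0$ with $0\le\psi_0\le\psi_\pm(\Gamma,\cdot)$ whose mean on a true observation is at least $1-2\epsilon_0$. Choose $\phi$ with

$$|\mathbb E_{\Gamma,\theta}\,\phi(X)-\psi_0(\theta)|\le\epsilon_0\qquad\text{for all }\theta.$$

Averaging over a true observation gives $\mathbb E\phi(X)\ge1-3\epsilon_0$.

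For $\Gamma'$ near $\Gamma$, the required upper bound holds at large $\|\theta\|$ because the left side tends to zero. On the remaining compact set of $\theta$ it holds by uniform continuity. ∎

Cover $\mathcal K_-$ and $\mathcal K_+$ by finitely many of these neighborhoods $O_j$, with functions $\phi_j$. Call $O_j$ *low* if it comes from $\mathcal K_-$ and *high* if it comes from $\mathcal K_+$.

The set $\mathcal G'=\mathcal G\setminus\bigcup_jO_j$ is compact, and none of its levels dominates $\Gamma_y$. So there are $\omega>0$ and finitely many nonzero vectors $a_i\in\mathbb R^{d_0}$ such that every $\Gamma\in\mathcal G'$ satisfies

$$a_i^\top W_{\Gamma_y}a_i\ge(1+\omega)\,a_i^\top W_\Gamma a_i\qquad\text{for some }i.\tag{12}$$

Let $T_i$ be the row vector that Lemma B.2 provides for $W_{\Gamma_y}$ and the span of $a_i$.

### C.4 The labels

Take $\ell=\lfloor n/n_0\rfloor$ independent blocks $(b_l,S_l,g_l)$, with $X_l=S_l+g_l$. Set $X=0$ on the leftover patches. Audit each block independently with a small probability $\alpha$, fixed below, and let $\chi_l$ be the indicator of this event.

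The label $U$ lists every $b_l$, every $\chi_l$, and the pair $(S_l,g_l)$ for each audited block. Put $N=\lceil2^{\ell/2}\rceil$.

Define the residuals

$$r_{i,l}=T_i\big(X_l-W_{\Gamma_y}^{-1}(\tilde\theta_{y,l}+S_l)\big),$$

where $\tilde\theta_{y,l}$ is the $l$-th block of $\tilde\theta_y$. By (11), for each $i$ they are independent standard normals under $P$. Put $p_1=2\Phi(1)-1$ and $p_2=2\Phi((1+\omega)^{-1/2})-1$, so that $p_2<p_1$.

Let $\mathcal A_y$ be the set of labels that pass three tests:

$$\begin{aligned}
&\text{(T1)}&&\textstyle\sum_l\chi_l\,(1+\|g_l\|^2)\le2\alpha(1+d_0)\,\ell,\\
&\text{(T2)}&&\textstyle\sum_l\chi_l\,\phi_j(X_l)\ge\alpha(1-4\epsilon_0)\,\ell\quad\text{for all }j,\\
&\text{(T3)}&&\textstyle\sum_l\chi_l\,\mathbf 1\{|r_{i,l}|\le1\}\ge\alpha\,\ell\,(p_1+p_2)/2\quad\text{for all }i.
\end{aligned}$$

By Chernoff bounds, $P(U\notin\mathcal A_y)$ is negligible.

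Let $\mathcal U=\{\sum_l\chi_l\|g_l\|^2\le C_1\ell\}$. For large $C_1$, this set contains $\mathcal A_y$ and $NP(U\notin\mathcal U)$ is negligible. Every codebook prior with labels in $\mathcal U$ is a finite MoG of the kind stated in the theorem.

### C.5 Likelihood ratios

Under $P_q$ the blocks remain independent. The audit indicators keep their law and remain independent of the blocks. We can factor $L_q=L^{\rm bit}L^{\rm aud}$, where

$$L^{\rm bit}=\prod_l2P_q(b_l),\qquad L^{\rm aud}=\prod_{l:\,\chi_l=1}\frac{P_q(S_l,dg_l\mid b_l)}{P(S_l,dg_l\mid b_l)}.$$

We have $I\preceq W_\Gamma\preceq2I$, and the conditional mean in (11) is within $2\max\|S\|$ of $\mathbb E_qX_l$. Since $S$ has finite support, each audited factor is at most

$$\exp\big(C_2+\tfrac12\|g_l\|^2-\tfrac14\|X_l-\mathbb E_qX_l\|^2\big),\tag{13}$$

where $C_2$ does not depend on $q$ or $\alpha$.

An audited block of $e_q$ equals $X_l-\mathbb E_qX_l$. Any other block has norm at most $2\max\|S\|$. Also $L^{\rm bit}\le2^\ell$, and each $X_l$ has bounded variance under $P_q$. These facts prove (H1).

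By (13), we can fix $\alpha$ so small that (T1) implies $L^{\rm aud}\le2^{\ell/8}$. In the other direction, $\mathbb E_q[1/L^{\rm aud}]\le1$, so $P_q(L^{\rm aud}<2^{-\ell/8})\le2^{-\ell/8}$.

**Lemma C.3.** Let $q=(\Gamma,\theta)$, with $\Gamma\in O_j$ and $\theta$ arbitrary. If $O_j$ is low, then $P_q(\text{T1},\text{T2},\,L_q>2^{3\ell/8})$ is negligible. If $O_j$ is high, then $P_q(\text{T1},\text{T2},\,L_q<2^{5\ell/8})$ is negligible.

**Proof.** Let $\bar\psi$ be the average of $\psi_\pm(\Gamma,\theta_l)$ over the blocks, with the sign that belongs to $O_j$.

Suppose that $\bar\psi<1-7\epsilon_0$. By Lemma C.2, the $j$-th sum in (T2) has $P_q$-mean at most $\alpha(1-5\epsilon_0)\ell$. By Hoeffding's inequality, (T2) holds with negligible probability.

Suppose now that $\bar\psi\ge1-7\epsilon_0$, and write $t_l=t(\Gamma,\theta_l)$. In the low case,

$$L^{\rm bit}\le\prod_l(1+t_l)\le e^{7\epsilon_0\ell}\le2^{\ell/4},$$

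so (T1) gives $L_q\le2^{3\ell/8}$.

In the high case, use $\sqrt{1-t^2}\le\sqrt{2(1-t)}$ and concavity of the square root to get

$$\mathbb E_q\big[(L^{\rm bit})^{-1/2}\big]=\prod_l\Big(\frac{1+\sqrt{1-t_l^2}}2\Big)^{1/2}\le2^{-\ell/2}\,e^{\ell\sqrt{14\epsilon_0}/2}.$$

Markov's inequality gives

$$P_q(L^{\rm bit}<2^{3\ell/4})\le2^{-\ell/8}e^{0.06\,\ell}\le e^{-0.02\,\ell}.$$

Combine this with the lower bound on $L^{\rm aud}$. ∎

### C.6 Completion of the proof

Take $c_0$ small enough that $2^{3\ell/8}\le\zeta N$, that $N/\zeta\le2^{5\ell/8}$, and that $\zeta$ dominates the negligible quantities that appear.

*(H2).* The level $\Gamma_y$ lies in a low neighborhood, and $U$ given $y$ has law $P_{q_y}$. Apply Lemma C.3, and recall that the tests fail with negligible probability under $P$.

*(H3).* If $\Gamma$ lies in some $O_j$, apply Lemma C.3. If $\Gamma\in\mathcal G'$, take $i$ from (12). Under $P_q$ and given $S_l$, the residual $r_{i,l}$ is Gaussian with variance at least $1+\omega$. So $P_q(|r_{i,l}|\le1)\le p_2$, and by Hoeffding's inequality (T3) holds with negligible probability.

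*(H4) and (H5).* Put $q(y,x)=(\Gamma_\star,\theta_y+x/\tau^2)$ and

$$\mathcal B_{y,x}=\{u:L_{q(y,x)}(u)\ge2^{5\ell/8}\}.$$

Markov's inequality gives (H4). Given $(y,x^\tau)$, the label has law $P_{q(y,x^\tau)}$, and $\Gamma_\star$ lies in a high neighborhood. Lemma C.3 and the bound on $P(U\notin\mathcal A_y)$ give (H5) with $\varrho=0$.

By Lemma B.1, there is a codebook prior for which $\hat x=x^\tau$ has negligible probability in every coupling given $y$. Equivalently, $\mathrm{Err}_\tau\ge1-e^{-cd}$. ∎

## Appendix D. The bridge lower bound

This appendix proves Theorem 5.1(b) and Corollary 5.2. A Gaussian codebook suffices. We choose its rate so that it is crossed only where the bridge is less informative than the measurement.

### D.1 Three parts of the bridge

The curves (2) are equicontinuous on compact subsets of $(0,1]$, uniformly over $\|H\|\le1$. Hence there are fixed numbers $0<m_-<m_*<m_+<1$, and a subspace $E$ of dimension at least $\beta d$, such that

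$$\Gamma_y-\Gamma(m)\succeq(\beta/2)I\ \text{ on }E\qquad\text{for all }m\in[m_-,m_+].$$

The function $b(m)=(1-m)^2/v(m)$ is strictly decreasing, because

$$\frac1{b(m)}=\frac{\sigma_y^2m^2}{(1-m)^2}+\frac{\delta(m)}{(1-m)^2}.$$

Fix $b_1,b_2$ with $b(m_+)<b_1<b_2<b(m_-)$. By (7), there is $m_0\in(0,m_-]$ with $\Gamma(m)\succeq2b_2I$ for $m\le m_0$.

On $[m_0,1]$, both $\|\Gamma(m)\|$ and $1/v(m)$ are at most $\Lambda=(m_0\sigma_y)^{-2}$. There we also have $0\preceq\Gamma(m)-\tilde\Gamma(m)\preceq\varsigma^2\Lambda^2I$.

Let $V$ be spanned by the right singular vectors of $H$ with singular value at most $\epsilon\le1$. For unit $x\in V$ and $m\ge m_0$,

$$|x^\top\Gamma(m)x-b(m)|\le3\epsilon\Lambda.$$

Fix $\epsilon$ small. Ill-posedness gives $\dim V\ge\beta'd$ for some $\beta'>0$. For all sufficiently small $\varsigma$, we obtain

$$\begin{aligned}
\tilde\Gamma(m)&\preceq b_1I\ \text{ on }V&&\text{for }m\ge m_+,\\
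\tilde\Gamma(m)&\succeq b_2I\ \text{ on }V&&\text{for }m\le m_-,\\
\tilde\Gamma(1)-\tilde\Gamma(m)&\succeq(\beta/4)I\ \text{ on }E&&\text{for }m_-\le m\le m_+.
\end{aligned}\tag{14}$$

### D.2 The codebook

Let $\Sigma$ equal $I$ on $V$ and $\alpha I$ on $V^\perp$, with $\alpha\in(0,1)$. Take $U=g\sim\mathcal N(0,I_d)$ and $X=\Sigma^{1/2}g$.

For a call $q$ at level $\Gamma(m)$, the law of $g$ under $P_q$ is $\mathcal N(\bar g_q,W_m^{-1})$, where $W_m=I+\Sigma^{1/2}\tilde\Gamma(m)\Sigma^{1/2}$. Therefore

$$\log L_q(g)=\iota(m)+\tfrac12\|g\|^2-\tfrac12(g-\bar g_q)^\top W_m(g-\bar g_q),\qquad\iota(m)=\tfrac12\log\det W_m.\tag{15}$$

Under $P_q$, the last quadratic form has the $\chi^2_d$ law, whatever the input $\theta$.

Split $W_m$ into blocks along $V$ and $V^\perp$. The Schur complement of the $V$ block lies between $I$ and the $V^\perp$ block. With (14), this gives

$$\begin{aligned}\iota(m)&\le\tfrac12\dim V\,\log(1+b_1)+\tfrac12\alpha\Lambda d&&\text{for }m\ge m_+,\\ \iota(m)&\ge\tfrac12\dim V\,\log(1+b_2)&&\text{for }m\le m_-.\end{aligned}$$

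Put $N=\lceil((1+b_1)(1+b_2))^{\dim V/4}\rceil$, and fix $\alpha$ small. There is then $\epsilon_1\in(0,1)$ such that, for large $d$,

$$\iota(m)\le\log N-2\epsilon_1d\quad(m\ge m_+),\qquad\iota(m)\ge\log N+2\epsilon_1d\quad(m\le m_-).\tag{16}$$

Let $\mathcal B_{y,x}=\{g:\|\Sigma^{1/2}g-x\|\le2r\sqrt d\}$. The density of $X$ is at most $(2\pi\alpha)^{-d/2}$, so a volume bound gives

$$P(g\in\mathcal B_{y,x})\le(4er^2/\alpha)^{d/2}.$$

Since $\log N=O(d)$, we can fix $r>0$ so that (H4) holds. None of these choices depends on $\varsigma$. Now fix $\varsigma\le r/2$ small enough for (14).

### D.3 Completion of the proof

Let $F=\Sigma^{-1/2}E$, of dimension $f\ge\beta d$. For $m\in[m_-,m_+]$, (14) gives $W_1-W_m\succeq(\alpha\beta/4)I$ on $F$, while $W_m\preceq(1+\Lambda)I$. Hence $W_1\succeq(1+\omega)W_m$ on $F$, with $\omega=\alpha\beta/(4+4\Lambda)$.

Take $T$ from Lemma B.2 for $W_1$ and $F$, and define

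$$\mathcal A_y=\Big\{g:\ \big|\|g\|^2-d\big|\le\epsilon_1d,\quad\|T(g-\bar g_{q_y})\|^2\le(1+\omega/2)f\Big\}.$$

Chi-square concentration shows that $P(g\notin\mathcal A_y)$ is negligible. We check the remaining hypotheses for a small $c_0$.

*(H1).* Take $\mathcal U=\{\|g\|^2\le C_1d\}$ with $C_1$ large. We have $e_q(g)=\Sigma^{1/2}(g-\bar g_q)$ and $I\preceq W_m\preceq(1+\varsigma^{-2})I$. The required bounds follow from (15).

*(H2) and (H3).* By (15), the event that $g\in\mathcal A_y$ and $|\log L_q-\iota(m)|>\epsilon_1d$ has negligible $P_q$-probability. With (16), this gives (H3) for $m\notin[m_-,m_+]$, and the case $m=1$ gives (H2).

For $m\in[m_-,m_+]$, Lemma B.2 and Anderson's inequality give

$$P_q(g\in\mathcal A_y)\le\Pr\big((1+\omega)\chi_f^2\le(1+\omega/2)f\big),$$

which is negligible.

*(H5).* Take $\tau=0$ and $\varrho=r\sqrt d$. Except with negligible probability, $\|x_0-X\|\le2\varsigma\sqrt d\le r\sqrt d$. On that event $g\in\mathcal B_{y,x}$ whenever $\|x-x_0\|\le\varrho$.

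Lemma B.1 now yields a prior

$$w\,\mathcal N(0,\Sigma+\varsigma^2I)+\frac{1-w}N\sum_{i=1}^N\mathcal N(\Sigma^{1/2}g_i,\varsigma^2I),\qquad\|g_i\|^2\le C_1d,$$

under which every coupling has $\|\hat x-x_0\|>r\sqrt d$ with probability at least $1-e^{-cd}$. This prior has fourth moment $O(d^2)$, and $\mathcal W\ge r^2d/2$ for large $d$. This proves Theorem 5.1(b). ∎

### D.4 Proof of Corollary 5.2

On an eigenvector of $H$ with eigenvalue $h\in[0,1]$, the matrix $\Gamma(m)-\Gamma_y$ has eigenvalue

$$\frac{(1-m+mh)^2}{v(m)}-\frac{h^2}{\sigma_y^2}.$$

Under (4) we have $v(m)\le\sigma_y^2$. Since $1-m+mh\ge h$, this eigenvalue is nonnegative, and Theorem 5.1(a) applies.

If (4) fails, then $v(m_*)>\sigma_y^2$ for some $m_*\in(0,1)$. At $m_*$, the eigenvalue is below a negative constant for all $h$ near $1$. By assumption, these $h$ account for a fraction of the spectrum that is bounded away from zero. The assumption near $0$ says that $H$ is ill-posed, so Theorem 5.1(b) applies. ∎
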